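# On the Higher Order Terms of Infinite-Width Hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A *hypernetwork* outputs the weights of a second, *primary* network. The main theorem of Littwin, Galanti, Wolf and Yang states that, for a hypernetwork of width $n$ and a primary network of depth $H$, the $r$'th Taylor term of a gradient step has order $n^{\min(H-r,0)}$. We give a short, self-contained proof. Because the gradient of each layer has rank one, the entire step is described by one triangular system of scalar equations, from which all the orders can be read off. We also determine exactly when the limits are non-zero.

## 1 Introduction

This work concerns the effect of one gradient step on a model $h=g(z;f(x;w))$, where a wide network $f$ computes the weights of a fixed-size network $g$. An ordinary wide network responds linearly to such a step, as described by the neural tangent kernel (NTK) [3]. Littwin et al. [1, Thm. 1] found that for $h$, the Taylor terms survive up to the depth $H$ of $g$, and that each later order loses one factor of the width.

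Their proof writes out the derivative tensors of $f$ of every order and contracts them with gradients. It recombines the results through a higher order product rule and a case analysis over multi-indices. The Gaussian limits are imported from the theory of Tensor Programs, the calculation is carried out for a primary network of width one, and the final sums are asserted to be non-zero.

Our contributions:

1. We replace the derivative tensors, the product rule and the case analysis by one exact identity (Lem. 2). It holds for a primary network of any width.
2. We prove the required Gaussian limit directly. Beyond elementary probability, we use only the bound on the norm of a Gaussian matrix.
3. We prove that the limits are non-zero by evaluating a polynomial at one point. This uses non-degeneracy conditions that are left unstated in [1], and we show that they are necessary.

### 1.1 Related Works

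**Hypernetworks and correlation functions.** Hypernetworks received their name in [2]. Dyer and Gur-Ari [4] conjectured bounds on general contractions of derivative tensors of wide networks; see also [5, 6]. The closest work to ours is [1], which contains the only earlier proof of the theorem that we know. The inner products that form our matrix $\Xi$ occur there as factors of individual contractions. Unrolling rank-one updates is also a familiar device [11]. Our observation is that a single matrix inverse sums all the contractions.

**Gaussian conditioning.** Lem. 1 is a weak form of Yang's master theorem [10], and we prove it in full by the conditioning method of Bolthausen [7] and Bayati and Montanari [8]. Revealing a Gaussian matrix along orthonormal directions appears in [12], and couplings with Gaussian comparison vectors appear in [13, 14, 15]. Conditioning on all layers but the last to obtain a Gaussian output follows [9].

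## 2 Setup

In this section, we recall the model of [1].

**Neural networks.** The network $f(x;w)=y^L$ has depth $L\ge2$ and is given by
$$q^0=x,\qquad y^l=A^lq^{l-1},\qquad q^l=\sqrt2\,\sigma(y^l),\qquad A^l=W^l/\sqrt{n_{l-1}}.$$
The entries of the matrices $W^l\in\mathbb R^{n_l\times n_{l-1}}$ are independent standard Gaussians, collected in $w$. The width $n=\min(n_1,\dots,n_{L-1})$ tends to infinity, and each ratio $n_l/n$, $0<l<L$, has a finite limit. (The calculation in [1] takes $n_l=n$.)

**Hypernetworks.** The output $v=f(x;w)\in\mathbb R^d$ lists matrices $V^l\in\mathbb R^{m_l\times m_{l-1}}$ of fixed sizes, with $m_H=1$. The primary network $g(z;v)=g^H$ is
$$a^0=z,\qquad g^l=V^la^{l-1}/\sqrt{m_{l-1}},\qquad a^l=\sqrt2\,\phi(g^l).$$
Both $\sigma$ and $\phi$ are piecewise linear, with finitely many pieces that are not all flat. We set $\dot\sigma=\dot\phi=0$ at breakpoints.

**Optimization.** Fix two examples $(x_i,z_i)=(x,z)$ and $(x_j,z_j)=(x',z')$, with $x,x'\neq0$. A prime always refers to example $j$. Write $h_i(w)=g(z_i;f(x_i;w))$. The Taylor terms of $h_i$ under a gradient step on example $j$ are
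$$\mathcal K^{(r)}_{i,j}:=\big\langle\nabla^{(r)}_wh_i,(\nabla_wh_j)^{\otimes r}\big\rangle=\frac{d^r}{dt^r}\,h_i(w+t\nabla_wh_j)\Big|_{t=0}.$$
As in [1], $X_n\sim a_n$ means that $X_n/a_n$ converges in distribution to a random variable that is not identically zero.

## 3 Dynamics of Hypernetworks

As $n\to\infty$, the pre-activations and outputs of $f$ become Gaussian, and its tangent kernel tends to a scalar matrix $\Theta^f(x,x')I$. These standard facts are recovered in the appendix. Call a hidden unit *shared* if its activation has non-zero slope on both examples. The pair of examples is *non-degenerate* if:

- **(N1)** The numbers $\langle x,x'\rangle$, $\langle z,z'\rangle$ and $\Theta^f(x,x')$ are non-zero.
- **(N2)** Under the limiting Gaussian laws, a unit in any hidden layer of $f$ is shared with positive probability. Also, with positive probability, every hidden layer of $g$ has a shared unit.

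**Theorem 1** (Higher order terms; [1, Thm. 1]). *For every $r\geq0$, the variable $n^{\max(r-H,0)}\mathcal K^{(r)}_{i,j}$ converges in distribution. For a non-degenerate pair and every $r\le LH$,*
$$\mathcal K^{(r)}_{i,j}\sim\begin{cases}n^{H-r}&\text{if }r>H,\\ 1&\text{otherwise.}\end{cases}\tag{1}$$
*Neither restriction can be removed. For $r>LH$ we have $\mathcal K^{(r)}_{i,j}=0$ almost surely, and for a degenerate pair, Eq. 1 fails at $r=1$ or at $r=LH$.*

The limit is given explicitly in Eq. 4. Taking $H=1$ gives the order $n^{1-r}$, $1\le r\le L$, for ordinary networks.

**Remark 1.** A pair is non-degenerate whenever $i=j$ and $z\ne0$. For ReLU networks, it suffices that $\langle x,x'\rangle>0$ and $\langle z,z'\rangle>0$. In that case the pre-activations of $f$ are positively correlated, every term in the usual formula for $\Theta^f$ [3] is positive, and one path through $g$ can be active on both examples.

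**Remark 2.** The setup of [1] also admits smooth $\phi$, but the proof of their Thm. 1 uses piecewise linearity, and the statement needs it. Take $\phi(y)=y^2$, $H=2$, $m_0=m_1=1$, $z=1$ and $i=j$. Then $g=\sqrt2\,v_2v_1^2$ is cubic, and the derivation of Eq. 4, with $p=3$, gives $\mathcal K^{(3)}_{i,i}\sim1$.

## 4 Conclusions

A gradient step of size $t$ moves the generated weights by $tF(t/n)$, where $F$ is a polynomial whose coefficients converge in distribution. The primary network is locally a polynomial of degree $H$, so at most $H$ powers of $t$ come without a factor $1/n$. This accounts for every exponent in Thm. 1. The dually infinite limits of [1, Sec. 4] are separate results and are not treated here.

## A Proofs of the Main Results

**Terminology and Notations.** We write $[s^k]$ for the coefficient of $s^k$, and $u\approx\tilde u$ when $\|u-\tilde u\|=o_P(\sqrt n)$. A standard Gaussian $a\times b$ matrix satisfies $\mathbb E\|W\|\le\sqrt a+\sqrt b$ [16, Thm. 7.3.1]. Hence $\|A^l\|=O_P(1)$ for $1<l<L$. Put
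$$D^l=\sqrt2\operatorname{diag}\dot\sigma(y^l),\qquad P^{l\to k}=A^kD^{k-1}\cdots A^{l+1}D^l,\qquad P^{l\to l}=I.$$

Near almost every choice of weights, each pre-activation is constant or stays inside one linear piece. This follows layer by layer, since a non-constant polynomial meets the breakpoints only on a closed null set. Thus, almost everywhere, $g$ is locally a polynomial of degree at most $H$ in $v$, and $h_i$ is locally a polynomial of degree at most $LH$ in $w$. This already proves the claim for $r>LH$.

### A.1 A Useful Lemma

We will build a finite list of independent standard Gaussian vectors, called *seeds*, each belonging to a hidden layer. The initial seeds are the columns of $W^1$ and the rows of $W^L$.

Let $\gamma^1,\dots,\gamma^k$ be the seeds of layer $l$. Let $U$ be a square-integrable function of $k$ independent standard Gaussians, not depending on $n$. The vector $\bar U=(U(\gamma^1_\alpha,\dots,\gamma^k_\alpha))_{\alpha\le n_l}$ has i.i.d. coordinates. We say that $u$ has *profile* $U$ if $u\approx\bar U$. Profiles obey two rules.

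**(P1)** Profiles respect linear combinations whose coefficients converge in probability to constants. If $u_1,u_2$ have profiles $U_1,U_2$, then $\langle u_1,u_2\rangle/n_l\to\mathbb E[U_1U_2]$ in probability, by the law of large numbers.

**(P2)** Let $u,y$ have profiles $U,Y$, where $Y$ has no atoms, and let $\psi$ be a step function. Then the coordinatewise product $\psi(y)\odot u$ has profile $\psi(Y)U$.

To check (P2), fix $\varepsilon>0$. If $\psi(y_\alpha)\ne\psi(\bar Y_\alpha)$, then $|y_\alpha-\bar Y_\alpha|>\varepsilon$ or $\bar Y_\alpha$ is within $\varepsilon$ of a breakpoint. Letting $\varepsilon\to0$ shows that there are $o_P(n)$ such coordinates. They contribute $o_P(n)$ to $\sum_\alpha\bar U_\alpha^2$, because $U^2$ is integrable. As $\psi$ is bounded, the rule follows. Since $\sigma(y)-\dot\sigma(y)y$ is a step function, it also follows that $\sigma(y)$ has profile $\sigma(Y)$.

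**Lemma 1.** *Perform finitely many successive products $Mu$, where $M$ is $A^l$ or $(A^l)^\top$ with $1<l<L$, and $u$ has a profile $U$ in the current seeds. Seeds can be added so that each product has a profile. Moreover:*

*(a) If no transpose has been used yet, the profile of $A^lu$ has law $\mathcal N(0,\mathbb EU^2)$.*

*(b) If $U$ is outside the span of the profiles of the earlier inputs to $M$, the profile of $Mu$ is a non-zero multiple of a new seed plus a function of older seeds.*

*Proof.* We reveal each $W=W^l$ only through products $We_a$ and $W^\top e^*_b$, for two orthonormal families $(e_a)$ and $(e_b^*)$, initially empty. We maintain three properties.

- The vectors $\sqrt n\,e_a$, $\sqrt n\,e^*_b$, $We_a$ and $W^\top e^*_b$ have profiles.
- The profiles of the $\sqrt n\,e_a$ have the same span as those of the earlier inputs to $A^l$. The same holds for the $\sqrt n\,e^*_b$ and $(A^l)^\top$.
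- Given the seeds and everything revealed, the blocks of these matrices between the orthogonal complements of their two families are independent standard Gaussian matrices.

Consider a product $A^lu$. The transposed case is the same, up to a convergent ratio of widths. The norm bound gives $A^lu\approx A^l\bar U$. Decompose
$$\bar U=\sum_a\langle\bar U,e_a\rangle e_a+\rho e,$$
where $\rho\geq0$ and $e$ is a unit vector orthogonal to the $e_a$. By (P1), the coefficients divided by $\sqrt{n_{l-1}}$ converge. In particular, $\rho/\sqrt{n_{l-1}}$ tends to the $L^2$ distance from $U$ to the span of the earlier input profiles. If this distance is zero, then $A^l\rho e\approx0$, and $A^lu$ has a profile with nothing further revealed.

Otherwise, add $e$ to the family and reveal $We$. Let $\gamma$ agree with $We$ on the orthogonal complement of the $e_b^*$, and give it new independent standard Gaussian components along the $e_b^*$. The direction $e$ is determined by what was already known. So $\gamma$ is a standard Gaussian vector, independent of that information and of the remaining blocks. We take it as a new seed. There are boundedly many $e^*_b$, and therefore
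$$We\approx\gamma+\sum_b\frac{\langle W^\top e^*_b,\sqrt n\,e\rangle}{n}\,\sqrt n\,e_b^*.$$
By (P1), this has a profile. The three properties persist, and (b) follows.

If there are no $e_b^*$, every $We_a$ is itself a seed. The profile of $A^lu$ is then a linear combination of seeds whose squared coefficients sum to $\mathbb EU^2$, which gives (a). ∎

Apply (a) and (P2) to the two forward passes. All hidden $y^l,y'^l$ have centered Gaussian profiles $Y^l,Y'^l$ of positive variance, and $q^l,q'^l$ have non-zero profiles. In particular, with probability tending to one, $v=A^Lq^{L-1}$ and $v'=A^Lq'^{L-1}$ each have a density given the hidden layers. We may therefore assume that $g(z;\cdot)$ and $g(z';\cdot)$ are polynomials near $v$ and $v'$, respectively.

### A.2 Main Technical Lemmas

Define
$$c=\nabla_vg(z';v'),\qquad\kappa_l=\frac{\langle q'^{l-1},q^{l-1}\rangle}{n_{l-1}},\qquad B_l=P^{l\to L}(P'^{\,l\to L})^\top\qquad(1\le l\le L).$$
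The tangent kernel of $f$ is $\sum_l\kappa_lB_l$. For $1\le l<k\le L$, define
$$u_{kl}=\frac n{n_{k-1}}\,D'^{L-1}P'^{\,l\to L-1}(P^{l\to k-1})^\top D^{k-1}q'^{k-1},\qquad\zeta_{kl}=A^Lu_{kl}\in\mathbb R^d.$$
Let $\Xi$ be the strictly lower triangular $L\times L$ matrix with entries $\Xi_{kl}=\langle c,\zeta_{kl}\rangle$.

**Lemma 2.** *For all sufficiently small $t$,*
$$f(x;w+t\nabla_wh_j)=v+tF(t/n),\qquad F(s):=\sum_{l=1}^L\big[(I-s\Xi)^{-1}\kappa\big]_l\,B_lc.\tag{2}$$
*Since $\Xi^L=0$, the function $F$ is a polynomial.*

*Proof.* Let $\delta^l=(P'^{\,l\to L})^\top c$. By backpropagation, the step adds $t\,\delta^l(q'^{l-1})^\top/n_{l-1}$ to $A^l$. Denote the new forward pass on $x$ by $y^l(t),q^l(t)$, and put $\kappa_l(t)=\langle q'^{l-1},q^{l-1}(t)\rangle/n_{l-1}$. For small $t$,
$$y^l(t)=A^lq^{l-1}(t)+t\kappa_l(t)\delta^l,\qquad q^l(t)-q^l=D^l\big(y^l(t)-y^l\big).$$
Consequently,
$$y^k(t)-y^k=t\sum_{l\le k}\kappa_l(t)\,P^{l\to k}\delta^l.\tag{3}$$
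Substituting Eq. 3 for layer $k-1$ into the definition of $\kappa_k(t)$ gives
$$\kappa_k(t)=\kappa_k+\frac tn\sum_{l<k}\Xi_{kl}\,\kappa_l(t).$$
Thus $\kappa(t)=(I-\frac tn\Xi)^{-1}\kappa$, and Eq. 3 with $k=L$ is the claim. ∎

**Lemma 3.** *(a) In probability, each $\kappa_l$ tends to a constant and each $B_l$ to a scalar matrix $\beta_lI$, with $\beta_L=1$. The matrix $Z$ with columns $v,v',(\zeta_{kl})$ converges in distribution to a matrix with i.i.d. centered Gaussian rows.*

*(b) Let the linear space $S$ be the support of a limiting row. Under (N2), none of the coordinates $v,v',\zeta_{l+1,l}$ vanishes identically on $S$, and $S$ contains the coordinate directions of $\zeta_{L,1},\dots,\zeta_{L,L-2}$.*

*Proof.* (a) For $l<L$, the entries of $B_l$ are normalized inner products of backpropagated rows of $W^L$. By Lem. 1 and (P2), these vectors have profiles, as do all the $u_{kl}$. So $\kappa_l$ and $B_l$ converge by (P1). Replacing $W^L$ by $OW^L$, with $O$ orthogonal, preserves its law and conjugates $B_l$ by $O$. The limit of $B_l$ is therefore scalar. Also, $B_L=I$.

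The vectors $q^{L-1},q'^{L-1},(u_{kl})$ do not involve $W^L$. Given $W^1,\dots,W^{L-1}$, the rows of $Z$ are thus i.i.d. centered Gaussians, with covariance equal to the Gram matrix of these vectors divided by $n_{L-1}$. By (P1), this converges to the Gram matrix of their profiles.

(b) The space $S^\perp$ consists of the linear relations among these profiles. We know that $q^{L-1},q'^{L-1}$ have non-zero profiles. It remains to show that the $u_{l+1,l}$ do too, and that no relation involves $u_{L,1},\dots,u_{L,L-2}$. We are free to choose the order of the products in Lem. 1.

Compute the $u_{l+1,l}$ directly after the forward passes. Each starts from $D'^lD^lq'^l$. Its profile is non-zero by (N2), because $\sigma(Y'^l)\ne0$ almost surely on $\{\dot\sigma(Y'^l)\ne0\}$. It is then multiplied alternately by matrices $A^k$ and $D'^k$. By Lem. 1(a), $A^k$ makes a non-zero profile almost surely non-zero, and so $D'^k$ leaves it non-zero.

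Next compute the other $u_{kl}$ with $k<L$. None of them uses $(A^{L-1})^\top$. Finally, start from $\chi^{L-1}=D^{L-1}q'^{L-1}$ and compute, for $l=L-2,\dots,1$ in turn,
$$\chi^l=D^l(A^{l+1})^\top\chi^{l+1},\qquad u_{L,l}=\frac n{n_{L-1}}D'^{L-1}P'^{\,l\to L-1}\chi^l.$$
Every product by a weight matrix in this last stage falls under Lem. 1(b). The first does because $\chi^{L-1}$ has a non-zero profile and $(A^{L-1})^\top$ has no earlier input. Inductively, each later input depends on a seed drawn after all earlier inputs to the same matrix were formed. By (N2), the factors $D^k$, $D'^k$ and $D'^kD^k$ do not remove this dependence. Hence the profile of each of these $u_{L,l}$ depends on a seed absent from all preceding profiles in the list, and no relation involves them. ∎

### A.3 Proof of Thm. 1

**Convergence.** Expand $g(z;v+\Delta)=\sum_{k=0}^HG_k(\Delta)$ for small $\Delta$, with $G_k$ homogeneous of degree $k$. By Lem. 2,
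$$h_i(w+t\nabla_wh_j)=\sum_{k=0}^Ht^k\,G_k\big(F(t/n)\big).$$
Put $p=\min(r,H)$. Comparing coefficients of $t^r$ gives
$$\frac{n^{r-p}}{r!}\,\mathcal K^{(r)}_{i,j}=\sum_{k=0}^pn^{k-p}\,[s^{r-k}]\,G_k(F(s)).$$
The coefficients of $G_k$ and the vector $c$ are almost everywhere continuous functions of $v$ and $v'$, respectively, and the limits of $v$ and $v'$ each have a density. By Lem. 3(a) and the continuous mapping theorem, the coefficients of all the $G_k(F(s))$ converge jointly in distribution. Only the term $k=p$ survives.

From now on, $\kappa,Z,c,\Xi$ and $G_k$ denote the limits. For a strictly lower triangular matrix $\xi$, set
$$\theta_\xi(s)=\beta^\top(I-s\xi)^{-1}\kappa,\qquad Q(\xi)=[s^{r-p}]\,\theta_\xi(s)^p.$$
Then $\theta_\xi(0)=\Theta^f(x,x')$, and $Q$ is homogeneous of degree $r-p$. The limit of $F(s)$ is $\theta_\Xi(s)\,c$, so
$$n^{r-p}\,\mathcal K^{(r)}_{i,j}\ \xrightarrow{\ d\ }\ r!\;G_p(c)\;Q(\Xi).\tag{4}$$

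**The limit is non-zero.** Assume (N1), (N2) and $r\le LH$, so that $r-p\le(L-1)p$.

We first find a point $(1,\lambda,\xi)\in S$ with $\lambda\neq0$ and $Q(\xi)\ne0$. By Lem. 3(b), we can take $\lambda$ and all $\xi_{l+1,l}$ non-zero, and then vary $\xi_{L,1},\dots,\xi_{L,L-2}$ freely. The entries of $\eta=(I-s\xi)^{-1}\kappa$ satisfy
$$\eta_k=\kappa_k+s\sum_{l<k}\xi_{kl}\,\eta_l.$$
Since $\kappa_1=\langle x,x'\rangle/n_0\ne0$, the polynomial $\eta_k$ has degree exactly $k-1$. The free entries add to $\theta_\xi$ any combination of $s\eta_1,\dots,s\eta_{L-2}$. So they set the coefficients of $s,\dots,s^{L-2}$ arbitrarily, while those of $1$ and $s^{L-1}$ remain fixed and non-zero. With complex values, we can thus arrange
$$\theta_\xi(s)=\Theta^f(x,x')\,(1+\omega s)^{L-1},\qquad\omega\ne0,$$
and then $Q(\xi)\ne0$ by the binomial theorem. Being a non-zero polynomial in the free entries, $Q$ is also non-zero for some real choice.

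Next, by (N2), there is an event of positive probability on which $g(z;\cdot)$ and $g(z';\cdot)$ use fixed linear pieces, with a shared unit in every hidden layer. Number that unit first. On this event, the two functions agree near $v$ and $v'$ with fixed polynomials $\pi$ and $\pi'$, and $G_p(c)Q(\Xi)$ equals the polynomial
$$R(Z)=\Big([t^p]\,\pi\big(v+t\nabla\pi'(v')\big)\Big)\cdot Q\Big(\big(\langle\nabla\pi'(v'),\zeta_{kl}\rangle\big)_{k>l}\Big).$$
Since $Z$ has a density on the linear space $S^d$, it suffices to find one point of $S^d$ at which one homogeneous part of $R$ is non-zero. The part of highest possible degree is obtained by replacing $\pi,\pi'$ with their parts of degree $H$,
$$\hat\pi(v)=C\,V^HE^{H-1}V^{H-1}\cdots E^1V^1z,\qquad\hat\pi'(v)=C\,V^HE'^{H-1}V^{H-1}\cdots E'^1V^1z'.$$
Here $C>0$, and $E^l,E'^l$ are the diagonal matrices of slopes, whose first entries are non-zero.

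Let $v_*$ be the single path through the shared units: $V^1=\mathbf e_1z'^\top/\|z'\|$ and $V^l=\mathbf e_1\mathbf e_1^\top$ for $l>1$, where $\mathbf e_1$ is the first coordinate vector. Since $\langle z,z'\rangle\ne0$, both $\hat\pi(v_*)$ and $\hat\pi'(v_*)$ are non-zero. Differentiating in each $V^l$ gives $\nabla\hat\pi'(v_*)=\hat\pi'(v_*)\,v_*$. Hence, with $\mu=\lambda^{H-1}\hat\pi'(v_*)\ne0$,
$$\nabla\hat\pi'(\lambda v_*)=\mu v_*,\qquad\hat\pi(v_*+t\mu v_*)=(1+t\mu)^H\,\hat\pi(v_*).$$
At the point $(v,v',\zeta_{kl})=(v_*,\lambda v_*,\xi_{kl}v_*)$ of $S^d$, this part of $R$ therefore equals
$$\binom Hp\,\mu^p\,\hat\pi(v_*)\,\big(\mu\|v_*\|^2\big)^{r-p}\,Q(\xi)\ne0.$$
This proves Eq. 1.

**The conditions are necessary.** If $\Theta^f(x,x')=0$, the limit in Eq. 4 vanishes for $r=1$. For $r=LH$, the limit is
$$r!\;G_H(c)\,\big(\kappa_1\,\Xi_{21}\cdots\Xi_{L,L-1}\big)^H.$$
If $\langle x,x'\rangle=0$, then $\kappa_1=0$. If a unit in layer $l$ of $f$ is shared with probability zero, then $D'^lD^lq'^l\approx0$, so $\Xi_{l+1,l}=0$. Finally,
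$$G_H(c)=C\,c^HE^{H-1}c^{H-1}\cdots E^1c^1z,\qquad c^l=\nabla_{V^l}\,g(z';v').$$
The block $c^l$ has the left factor $E'^l$ for $l<H$, and $c^1$ has the right factor $z'^\top$. So $G_H(c)=0$ whenever $\langle z,z'\rangle=0$ or some hidden layer of $g$ has no shared unit. ∎
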